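# The Cost of a Rough Histogram in Langevin Sampling: Critical Exponents 1, 1/2 and 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin sampler run for a long time $t$ returns a wrong position histogram $\rho$ with probability roughly $e^{-tJ(\rho)}$. For overdamped dynamics, $J$ is a Fisher information, and a finite cost requires one derivative. We ask how rough $\rho$ can be when the sampler has momentum. The critical smoothness is $1/2$ for underdamped dynamics and $2/5$ for third-order dynamics, in every dimension and for all friction parameters. We prove a necessary and a sufficient Besov condition that agree in both the smoothness and the summability index. For third-order dynamics, $1+J$ is comparable on all log-concave densities to the second moment plus the $W^{2/5,1}$ norm. As a consequence, a comparison with overdamped dynamics left open by Yao, Ali, Tao and Zhu fails for every choice of parameters.

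## 1 Introduction

Consider a target distribution $\mu\propto e^{-U}$ on $\mathbb R^d$. Three diffusions are commonly used to sample it.

(1) The *overdamped Langevin dynamics* is
$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dW_t.\tag{1.1}$$

(2) The *underdamped Langevin dynamics*, with $\gamma>0$, is
$$d\theta_t=r_t\,dt,\qquad dr_t=-(\nabla U(\theta_t)+\gamma r_t)\,dt+\sqrt{2\gamma}\,dW_t.\tag{1.2}$$

(3) The *third-order Langevin dynamics* of [MMW+21], with $\alpha,\gamma>0$, is
$$d\theta_t=p_t\,dt,\qquad dp_t=(\gamma r_t-\nabla U(\theta_t))\,dt,\qquad dr_t=-(\gamma p_t+\alpha r_t)\,dt+\sqrt{2\alpha}\,dW_t.\tag{1.3}$$

In each case the output is the position histogram $t^{-1}\int_0^t\delta_{\theta_s}ds$. It satisfies a large deviation principle (LDP), with rate functions that we call $J_1,J_2,J_3$. A larger rate function makes a wrong histogram less likely, which gives a way to rank samplers [RS15]. The first rate function is explicit [DV75]:
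$$J_1(g\mu)=\int|\nabla\sqrt g|^2\,d\mu.\tag{1.4}$$
The other two are infima, over all laws of the auxiliary variables, of phase-space functionals that involve a Poisson equation [BL08, FS20, YATZ25].

Yao, Ali, Tao and Zhu [YATZ25] compare samplers of different orders. They add independent Ornstein–Uhlenbeck coordinates to (1.1), compare rate functions on the common phase space, and then contract to the position. For (1.2) and (1.3), they obtain the comparison for measures whose relative density depends only on $r$, and they leave general measures open. All the measures they cover have position marginal $\mu$.

Their method suggests a question that comes before any comparison:

> *Which histograms have finite cost at all, and how does the answer depend on the order of the sampler?*

**Earlier work.** Ferré and Stoltz [FS20, Section 4.2] evaluate the underdamped functional on measures with equilibrium velocities, which gives $J_2\le J_1/\gamma$. Recent work on space-time logarithmic Sobolev inequalities [LL26] and on metastable expansions of rate functions [KS26] addresses entropy decay and low temperature, and not this question.

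The closest regularity results come from kinetic theory. For weak solutions of second-order kinetic equations, Bouchut [Bou02] gains $1/3$ of a position derivative in $L^p$, $1<p<\infty$. Velocity averages gain $1/2$ in $L^2$; see [Zhu23, Theorem 1.1]. A finite rate function, however, naturally gives $L^1$ bounds. There the known gain is $1/3$; see [Zhu23, Theorem 1.2] and, for the endpoint, [Nie26, Theorem 3.1 and Remark 3.3].

The number $2/(2m-1)$ is the small-ball exponent of $(m-1)$-fold integrated Brownian motion [CL03], and it predicts the cost of one narrow bump at order $m$. It does not by itself determine the critical smoothness. For $m=1,2$ it equals $2$ and $2/3$, whereas the thresholds are $1$ and $1/2$.

Our contributions are the following.

- For underdamped dynamics, finite cost implies $\rho\in B^{1/2}_{1,2}$. Conversely, relative densities in $B^{1/2}_{\infty,2}$ that are bounded below have finite cost. Both estimates carry the same power $4/3$ of the norm (Theorem 2.6).
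- For third-order dynamics, the corresponding spaces are $B^{2/5}_{1,1}=W^{2/5,1}$ and $B^{2/5}_{\infty,1}$, and the power is $1$. On log-concave densities we determine $1+J_3$ up to constant factors. Its leading term is a fractional total variation. The result extends to order $m\ge3$, with exponent $2/(2m-1)$ (Theorem 2.7).
- We characterize the lacunary densities of finite cost, answer the comparison problem of [YATZ25] in the negative, and find the order of the tail exponents of oscillating observables (Section 3).

Sections 2 and 3 state the results, and Section 4 concludes. Notation is collected in Appendix A. The proofs are in Appendix B and rely on four lemmas proved in Appendix C.

## 2 Main Results

### 2.1 Preliminary

The following assumption is in force throughout.

**Assumption 2.1 (Potential).** $U$ is smooth, its derivatives grow at most polynomially, $\nabla^2U$ is bounded, and $\theta\cdot\nabla U(\theta)\ge c|\theta|^2-C$ for some $c,C>0$.

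To treat all orders together, write $z=(x_0,\dots,x_{m-1})\in(\mathbb R^d)^m$ with $x_0=\theta$, and set
$$D=\nabla_{x_{m-1}},\qquad \mathcal K=\sum_{i=0}^{m-2}x_{i+1}\cdot\nabla_{x_i}+\Delta_{x_{m-1}},\qquad \sigma=\frac2{2m-1}.$$

**Assumption 2.2 (Order $m$).** The generator is $\mathcal L=c_0(\mathcal K+b\cdot D)$, where $c_0>0$ and $b$ is smooth with $|b|\le C(1+|z|)$. There is a smooth $\Phi$ with compact sublevel sets such that $|D\Phi|\le C(1+|z|)$ and $\mathcal L\Phi\le C-c|z|^2$.

**Lemma 2.3.** After a smooth change of the auxiliary variables, (1.1), (1.2) and (1.3) satisfy Assumption 2.2 with $m=1,2,3$, respectively.

*Proof.* See Appendix B.1.

For probability measures $\nu$ on $\mathbb R^{md}$ and $\rho$ on $\mathbb R^d$, define
$$I_m(\nu)=\sup_{\varphi\in C_c^\infty}\Big\{-\int e^{-\varphi}\mathcal Le^{\varphi}\,d\nu\Big\},\qquad J_m(\rho)=\inf\{I_m(\nu):\nu\text{ has $\theta$-marginal }\rho\}.\tag{2.1}$$

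For (1.1)–(1.3) and any starting point, the phase-space empirical measure satisfies an LDP in the weak topology, with the Donsker–Varadhan functional as its good rate function [FS20, YATZ25]. That functional is $I_m$. By the contraction principle, $J_m$ is the rate function of the position histogram.

**Remark 2.4.** The functional in [FS20] uses a larger class of test functions $h>0$, with $\mathcal Lh/h$ bounded. We recall the standard reason why the supremum is the same.

Suppose $I_m(\nu)<\infty$. As in Lemma C.1, $\nu$ solves the stationary Fokker–Planck equation with an additional drift in $L^2(\nu)$. The superposition principle [Tre16] represents any solution with integrable coefficients by a solution $\mathbb Q$ of the martingale problem. Here $\mathbb Q$ has marginal $\nu$ at every time in $[0,1]$. By Girsanov's theorem, its entropy relative to the original process started from $\nu$ is at most $I_m(\nu)$.

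Under the original process, $h(z_1)h(z_0)^{-1}\exp(-\int_0^1(\mathcal Lh/h)(z_s)\,ds)$ has mean at most one. The entropy inequality therefore gives $-\nu(\mathcal Lh/h)\le I_m(\nu)$.

### 2.2 Main Results

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$, $U$ and the dynamics. Inequalities hold in $[0,\infty]$, and we identify a measure with its density when it has one. Besov norms are recalled in Appendix A. Define
$$[\rho]_\sigma=\iint\frac{|\rho(x)-\rho(y)|}{|x-y|^{d+\sigma}}\,dx\,dy,\qquad \mathcal O_\sigma(\rho)=\sum_{j\ge0}2^{j\sigma}\int\Big(\rho(x)-\operatorname*{ess\,inf}_{B(x,2^{-j})}\rho\Big)dx.$$

We begin with an upper bound that holds for every sampler with momentum.

**Theorem 2.5.** Under Assumption 2.2 with $m\ge2$, every probability density $\rho$ satisfies
$$J_m(\rho)\lesssim1+\rho(|\theta|^2)+\mathcal O_\sigma(\rho).$$

*Proof.* See Appendix B.2.

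Since $\sigma<1$, the uniform distribution on a ball has finite cost for $m\ge2$. Its overdamped cost is infinite.

#### 2.2.1 Underdamped Langevin dynamics

**Theorem 2.6.** Let Assumption 2.2 hold with $m=2$, as it does for (1.2).

(a) Every probability measure $\rho$ satisfies
$$\|\rho\|_{B^{1/2}_{1,2}}^{4/3}\lesssim1+J_2(\rho).$$

(b) If $g\mu$ is a probability measure with $\kappa^{-1}\le g\le\kappa$, then
$$J_2(g\mu)\le C_\kappa\|g\|_{B^{1/2}_{\infty,2}}^{4/3}.$$

*Proof.* See Appendix B.3.

#### 2.2.2 High-order Langevin dynamics

**Theorem 2.7.** Let Assumption 2.2 hold with $m\ge3$. This includes (1.3), for which $\sigma=2/5$.

(a) Every probability measure $\rho$ satisfies $\|\rho\|_{B^{\sigma}_{1,1}}\lesssim1+J_m(\rho)$.

(b) Every probability measure $g\mu$ satisfies $J_m(g\mu)\lesssim\|g\|_{B^\sigma_{\infty,1}}$.

(c) If $\rho$ is a density with convex superlevel sets, for example a log-concave density, then
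$$1+J_m(\rho)\asymp1+\int|\theta|^2\rho(\theta)\,d\theta+\iint\frac{|\rho(x)-\rho(y)|}{|x-y|^{d+\sigma}}\,dx\,dy.$$

*Proof.* See Appendix B.4.

The proofs suggest why orders two and three differ. A fast spatial oscillation affects a time average only while the velocity across it is nearly zero. For the free process, the probability of this at time $t$ decays like $t^{-(m-3/2)}$, which is integrable at infinity exactly when $m\ge3$. At order two, many slow passages contribute and produce a sum of squares. At higher order, isolated stalls dominate and their costs add linearly.

**Remark 2.8.** Part (c) needs some hypothesis on $\rho$. Let $d=1$, and let $\rho$ be uniform on the Cantor set obtained from $[0,1]$ by removing $2^{n-1}$ middle intervals of length $4^{-n}$ at step $n$. Then $[\rho]_\sigma\lesssim\sum_n2^n4^{-n(1-\sigma)}<\infty$. If $J_m(\rho)$ were finite, the position under the law $\mathbb Q$ of Remark 2.4 would stay in this set and so be constant. This is a null event for the original process, which contradicts finite entropy.

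## 3 Comparisons

For lacunary series, the necessary and the sufficient conditions coincide. Write $\theta^{(1)}$ for the first coordinate of $\theta$.

**Corollary 3.1.** Let $\rho_a\propto\big(1+\sum_{j\ge1}a_j\cos(2^j\theta^{(1)})\big)e^{-U}$, where $\sum|a_j|\le1/2$. Then
$$1+J_1(\rho_a)\asymp1+\sum_j4^ja_j^2,$$
$$1+J_2(\rho_a)\asymp1+\Big(\sum_j2^ja_j^2\Big)^{2/3},$$
$$1+J_3(\rho_a)\asymp1+\sum_j2^{2j/5}|a_j|.$$

*Proof.* See Appendix B.5.

Thus, for (1.2) and (1.3), the smoothness, the summability index and the power of the norm in Theorems 2.6 and 2.7 are all optimal.

In Hölder terms, consider relative densities $g$ that are bounded above and below. Every such $g\in C^h$ has finite underdamped cost if and only if $h>1/2$, and finite third-order cost if and only if $h>2/5$. For overdamped dynamics, Lipschitz continuity suffices and no $h<1$ does.

We turn to the problem of [YATZ25]. Let $I_{e2o}$ and $I_{e3o}$ be the rate functions of (1.1) enlarged by one or two independent standard Ornstein–Uhlenbeck processes in $\mathbb R^d$. Here $I_2$ and $I_3$ are written in the original variables.

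**Corollary 3.2.** For all friction parameters, there are probability measures $\nu$ on $\mathbb R^{2d}$ and $\nu'$ on $\mathbb R^{3d}$, with finite second moments, such that
$$I_2(\nu)<\infty=I_{e2o}(\nu),\qquad I_3(\nu')<\infty=I_{e3o}(\nu').$$
Moreover, no $c>0$ gives $J_2\ge cJ_1$, $J_3\ge cJ_1$ or $J_3\ge cJ_2$, even on smooth densities with $1/3\le d\rho/d\mu\le3$.

*Proof.* See Appendix B.6.

In particular, running the higher-order sampler faster by a constant factor does not restore the comparison. The difference is already visible for a single bounded observable.

**Corollary 3.3.** There is $k_0$ such that the following holds for $k\ge k_0$ and $1/k\le\varepsilon\le1/8$. For the dynamics of order $m$, let $\Lambda_m$ be the upper or the lower limit, as $t\to\infty$, of
$$-\frac1t\log\mathbb P\Big(\frac1t\int_0^t\cos(k\theta^{(1)}_s)\,ds\ge\varepsilon\Big).$$
Then, uniformly in $k$ and $\varepsilon$,
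$$1+\Lambda_1\asymp1+\varepsilon^2k^2,\qquad1+\Lambda_2\asymp1+\varepsilon^{4/3}k^{2/3},\qquad1+\Lambda_3\asymp1+\varepsilon k^{2/5}.$$

*Proof.* See Appendix B.7.

## 4 Concluding Remarks

Each increase in order makes fine-scale errors in the histogram cheaper, and at order three the cost behaves like a fractional total variation. This is compatible with faster mixing, which concerns the slowest modes.

We have not tracked how the constants depend on the dimension or the friction. We have also not described the whole domain of $J_m$. The necessary and sufficient conditions differ in their integrability index, and Remark 2.8 shows that for $m\ge3$ the necessary one is not sufficient.

## References

[BCD11] H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.

[BL08] T. Bodineau, R. Lefevere. Large deviations of lattice Hamiltonian dynamics coupled to stochastic thermostats. *J. Stat. Phys.* 133, 2008.

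[Bou02] F. Bouchut. Hypoelliptic regularity in kinetic equations. *J. Math. Pures Appl.* 81, 2002.

[CL03] X. Chen, W. V. Li. Quadratic functionals and small ball probabilities for the $m$-fold integrated Brownian motion. *Ann. Probab.* 31, 2003.

[DV75] M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.

[Fef83] C. Fefferman. The uncertainty principle. *Bull. Amer. Math. Soc.* 9, 1983.

[FS20] G. Ferré, G. Stoltz. Large deviations of empirical measures of diffusions in weighted topologies. *Electron. J. Probab.* 25, 2020. arXiv:1906.09411.

[Kha59] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4, 1959.

[KS26] D. Kim, I. Seo. Gamma expansions of level two large deviation rate functionals for metastable diffusions. arXiv:2610.22117.

[LL26] B. Li, J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083.

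[MMW+21] W. Mou, Y.-A. Ma, M. J. Wainwright, P. L. Bartlett, M. I. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. *J. Mach. Learn. Res.* 22, 2021.

[Nie26] L. Niebel. Transfer of regularity by kinetic mollification along critical trajectories. arXiv:2605.13582.

[RS15] L. Rey-Bellet, K. Spiliopoulos. Irreversible Langevin samplers and variance reduction: a large deviations approach. *Nonlinearity* 28, 2015.

[Tre16] D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.* 21, 2016.

[YATZ25] N. Yao, P. Ali, X. Tao, L. Zhu. Accelerating Langevin Monte Carlo sampling: a large deviations analysis. arXiv:2503.19066.

[Zhu23] Y. Zhu. Averaging lemmas and hypoellipticity. arXiv:2312.03398.

## A Notations

We write $\nu(f)=\int f\,d\nu$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives.

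**Besov norms.** Fix a smooth radial $\chi$ that equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Let $\Pi_{-1}$ be the Fourier multiplier $\chi(\xi)$. For $j\ge0$, let $\Pi_j$ be the multiplier $\chi(2^{-j-1}\xi)-\chi(2^{-j}\xi)$. Their kernels are even and uniformly bounded in $L^1$. Set
$$\|f\|_{B^h_{p,q}}=\big\|(2^{jh}\|\Pi_jf\|_{L^p})_{j\ge-1}\big\|_{\ell^q}.$$
For $0<\sigma<1$, we use the standard equivalence $\|f\|_{B^\sigma_{1,1}}\asymp\|f\|_1+[f]_\sigma$.

**Blocks.** For $j\ge0$, a *$j$-block* is a real function $\phi$ of $\theta$ with $\|\phi\|_\infty\le1$ and spectrum in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$. By [BCD11, Lemmas 2.1 and 2.4],
$$\|\nabla^ke^{v\Delta}\phi\|_\infty\le C_k2^{jk}e^{-c4^jv}\qquad(v\ge0).\tag{A.1}$$
For a probability measure $\rho$ and a small fixed $c>0$, the function $\phi_j=c\,\Pi_j\operatorname{sgn}(\Pi_j\rho)$ is a $j$-block, and
$$\rho(\phi_j)=c\|\Pi_j\rho\|_1.\tag{A.2}$$

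**The free process.** Let $Z_t$ be the Gaussian process generated by $\mathcal K$, and let $P_t$ be its semigroup. Put $\tau_j=2^{-j\sigma}$, so that $4^j=\tau_j^{-(2m-1)}$. For a block $\phi$, put $G\phi=\int_0^\infty P_s\phi\,ds$.

**The free cost.** For a finite positive measure $\nu$, set
$$F(\nu)=\sup_{\varphi\in C_c^\infty}\big\{-\nu(\mathcal K\varphi+|D\varphi|^2)\big\}.$$
As a supremum of linear functionals, $F$ is positively homogeneous, subadditive under mixtures and weakly lower semicontinuous. It is invariant under translations of $\theta$.

Let $S_\ell z=(\ell^{1-i\sigma}x_i)_{0\le i<m}$, and write $S_\ell\nu$ for the image measure. Since $\mathcal K(\varphi\circ S_\ell)=\ell^\sigma(\mathcal K\varphi)\circ S_\ell$ and $|D(\varphi\circ S_\ell)|^2=\ell^\sigma|D\varphi|^2\circ S_\ell$, we have
$$F(S_\ell\nu)=\ell^{-\sigma}F(\nu).\tag{A.3}$$

## B Technical Proofs

By Lemma C.1(b), it suffices throughout to work with $F$ and with measures of finite second moment.

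### B.1 Proof of Lemma 2.3

For (1.1), take $\Phi=|\theta|^2$.

For (1.2), take $c_0=\gamma^{1/3}$ and $z=(\theta,r/c_0)$. The function $\Phi=U+|r|^2/2+\epsilon\,\theta\cdot r$ satisfies
$$\mathcal L\Phi=\gamma d-\gamma|r|^2+\epsilon\big(|r|^2-\theta\cdot\nabla U-\gamma\theta\cdot r\big).$$

For (1.3), take $c_0=(\alpha\gamma^2)^{1/5}$ and $z=(\theta,\,p/c_0,\,(\gamma r-\nabla U)/c_0^2)$. This change of variables is bi-Lipschitz, and $D$ is a multiple of $\nabla_r$. The drift of $\gamma r-\nabla U$ is $-\nabla^2U\,p-\gamma^2p-\alpha\gamma r$, which grows at most linearly. The function
$$\Phi=U+\tfrac12|p|^2+\tfrac12|r|^2+\epsilon\big(p\cdot r+\tfrac\gamma2\theta\cdot p\big)$$
satisfies
$$\mathcal L\Phi=\alpha d-\alpha|r|^2-\tfrac{\epsilon\gamma}2\big(|p|^2+\theta\cdot\nabla U\big)+\epsilon\,r\cdot\big(\gamma r-\nabla U-\alpha p+\tfrac{\gamma^2}2\theta\big).$$

Assumption 2.1 gives $U\ge c|\theta|^2-C$ and $|\nabla U|\lesssim1+|\theta|$. In both cases, Young's inequality yields the required properties of $\Phi$ for small $\epsilon$. ∎

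### B.2 Proof of Theorem 2.5

*Step 1: one bump of finite cost.* On the open unit ball, let $U_0(\theta)=(1-|\theta|^2)^{-1}$. Let $\pi_0$ be the product of the probability measure proportional to $e^{-U_0}$ with standard Gaussians in $v_1,\dots,v_{m-1}\in\mathbb R^d$. Set
$$\mathcal L_0=v_1\cdot\nabla_\theta-\nabla U_0\cdot\nabla_{v_1}+\sum_{i=1}^{m-2}\big(v_{i+1}\cdot\nabla_{v_i}-v_i\cdot\nabla_{v_{i+1}}\big)-v_{m-1}\cdot\nabla_{v_{m-1}}+\Delta_{v_{m-1}}.$$

Define $X_i=\mathcal L_0^i\theta$ and $X=(X_0,\dots,X_{m-1})$. Each $X_i$ is a polynomial in $v$ and the derivatives of $U_0$, so it belongs to $L^2(\pi_0)$. By induction, for $1\le i\le m-1$, the difference $X_i-v_i$ depends only on $\theta,v_1,\dots,v_{i-1}$. Hence, for $\varphi\in C_c^\infty$,
$$\mathcal L_0(\varphi\circ X)=(\mathcal K\varphi)\circ X+X_m\cdot(D\varphi)\circ X.$$

The left side has $\pi_0$-integral zero, by integration by parts. There is no boundary term, because $e^{-U_0}$ vanishes to infinite order at the boundary. Let $\nu_*$ be the law of $X$ under $\pi_0$. By Cauchy–Schwarz and Lemma C.1(a), $F(\nu_*)<\infty$. Also, $\nu_*$ has a finite second moment, and its position marginal is carried by the unit ball.

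*Step 2: a positive decomposition.* Assume $\mathcal O_\sigma(\rho)<\infty$. Let $\nu_j=S_{2^{-j-1}}\nu_*$, and let $\eta_j$ be its position marginal. The infinite convolution $\zeta_j=\eta_j*\eta_{j+1}*\cdots$ is carried by $\{|\theta|\le2^{-j}\}$. Put
$$w_j(x)=\operatorname*{ess\,inf}_{B(x,2^{-j})}\rho,\qquad o_j=\int(\rho-w_j).$$

If $|y|\le2^{-j-1}$, then $B(x,2^{-j-1})\subset B(x-y,2^{-j})$. Therefore $w_j*\eta_j\le w_{j+1}$, and the functions
$$q_0=w_0,\qquad q_{j+1}=w_{j+1}-w_j*\eta_j$$
are nonnegative. They satisfy $\int q_0\le1$ and $\int q_{j+1}\le o_j$.

Telescoping gives $\sum_{j\le n}q_j*\zeta_j=w_n*\zeta_n$. This converges to $\rho$ in $L^1$, because $o_n\to0$. Thus
$$\rho=\sum_{j\ge0}(q_j*\zeta_{j+1})*\eta_j.$$

Let $\nu$ be the mixture of the $\theta$-translates of the $\nu_j$, with weights $q_j*\zeta_{j+1}$. Its position marginal is $\rho$. Its other coordinates have second moment $O(1)$, since $S_\ell$ is a contraction for $\ell\le1$. By (A.3),
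$$F(\nu)\le\sum_jF(\nu_j)\int q_j\lesssim1+\sum_j2^{j\sigma}o_j.$$
Lemma C.1(b) completes the proof. ∎

### B.3 Proof of Theorem 2.6

**(a)** Let $\nu$ have position marginal $\rho$ and $I_2(\nu)<\infty$, and take $u$ from Lemma C.1(a). For the blocks in (A.2), Lemma C.2 and (C.1) give
$$c\|\Pi_j\rho\|_1=\nu(u\cdot DG\phi_j).\tag{B.1}$$
Multiply by $a_j2^{j/2}$, sum, and apply Cauchy–Schwarz and Lemma C.4. Taking the supremum over finite sequences with $\sum a_j^2\le1$ gives
$$\Big(\sum_{j\ge0}2^j\|\Pi_j\rho\|_1^2\Big)^{1/2}\lesssim1+F(\nu).$$

Now choose an integer $n\ge0$ with $2^{2n/3}\asymp1+F(\nu)$. Apply the last estimate to $S_{2^n}\nu$, whose free cost is $O(1)$ by (A.3). The result is $\sum_{j\ge n}2^j\|\Pi_j\rho\|_1^2\lesssim2^n$. The sum over $j<n$ obeys the same bound, because $\|\Pi_j\rho\|_1\lesssim1$. Hence $\|\rho\|_{B^{1/2}_{1,2}}^{4/3}\lesssim2^{2n/3}$, which proves (a).

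**(b)** *Step 1: rescaling.* Fix a small $\delta>0$, depending on $\kappa$ and chosen below. Let $n\ge0$ be the least integer with $2^{-n/2}\|g\|_{B^{1/2}_{\infty,2}}\le\delta$. Since $\|g\|_{B^{1/2}_{\infty,2}}\gtrsim\|g\|_\infty\ge1$,
$$2^{2n/3}\le C_\delta\|g\|_{B^{1/2}_{\infty,2}}^{4/3}.\tag{B.2}$$

Set $\tilde g=g(2^{-n}\cdot)$, $\tilde U=U(2^{-n}\cdot)$ and $\tilde\mu\propto e^{-\tilde U}$. The numbers $\epsilon_j=2^{j/2}\|\Pi_j\tilde g\|_\infty$ satisfy $\sum_{j\ge0}\epsilon_j^2\le\delta^2$, and $\tilde\mu(|\nabla\tilde U|^2)\lesssim1$.

Write $z=(\theta,r)$, let $\mathsf M$ be the standard Gaussian law in $r$, and put $\pi=\tilde\mu\otimes\mathsf M$. This measure is invariant for $\mathcal K-(\nabla\tilde U+r)\cdot D$, so $F(\pi)\lesssim1$.

*Step 2: a phase-space density with the right marginal.* On blocks, the map $\phi\mapsto\int G\phi(\cdot,r)\,\mathsf M(dr)$ is the Fourier multiplier
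$$\mathfrak m(\xi)=\int_0^\infty e^{-|\xi|^2(s^2/2+s^3/3)}ds=\frac1{|\xi|}\int_0^\infty e^{-s^2/2-s^3/(3|\xi|)}ds.$$
The last integral is a smooth positive function of $1/|\xi|\in[0,4]$. Hence $|\partial^\beta(1/\mathfrak m)|\le C_\beta|\xi|^{1-|\beta|}$ for $|\xi|\ge1/4$. A smooth cutoff of $1/\mathfrak m$ to frequencies of order $2^j$ therefore has a kernel with $L^1$ norm $O(2^j)$.

It follows that $V_j=\frac12\mathfrak m^{-1}\Pi_j\tilde g$ equals $C\epsilon_j2^{j/2}$ times a $j$-block. Define
$$\Psi=\sum_{j=0}^NGV_j,\qquad\check\Psi(\theta,r)=\Psi(\theta,-r),\qquad f_N=\Pi_{-1}\tilde g+\Psi+\check\Psi.$$
Then $\int f_N\,d\mathsf M=\sum_{j=-1}^N\Pi_j\tilde g$.

Lemma C.2 gives $\|GV_j\|_\infty\lesssim\delta2^{-j/6}$, and we also have $\|\tilde g-\Pi_{-1}\tilde g\|_\infty\lesssim\delta$. Choose $\delta$ so small that $(2\kappa)^{-1}\le f_N\le2\kappa$ for all $N$. The $f_N$ converge uniformly to a function $f$, and $f\pi$ is a probability measure with position marginal $\tilde g\tilde\mu$.

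*Step 3: its cost.* Lemma C.4, applied to $\pi$, bounds $D\Psi$ in $L^2(\pi)$ uniformly in $N$. By symmetry, the same holds for $D\check\Psi$. We have
$$r\cdot\nabla_\theta\Psi+\Delta_r\Psi=-\sum_{j=0}^NV_j=-r\cdot\nabla_\theta\check\Psi+\Delta_r\check\Psi.$$
Therefore $r\cdot\nabla_\theta(\Psi+\check\Psi)=\operatorname{div}_rE$, where $E=D(\check\Psi-\Psi)$.

For $\varphi\in C_c^\infty$, put $\varphi_0=\varphi-\int\varphi\,d\mathsf M$. Since $f_N$ is even in $r$, we may replace $\varphi$ by $\varphi_0$ in $\int(r\cdot\nabla_\theta\varphi)f_N\,d\pi$. Integration by parts then gives
$$\int(\mathcal K\varphi)f_N\,d\pi=\int D\varphi\cdot(E-Df_N+rf_N)\,d\pi-\int\varphi_0\,r\cdot\big(E+\nabla\Pi_{-1}\tilde g-f_N\nabla\tilde U\big)\,d\pi.$$

Both vector fields in parentheses have $L^2(\pi)$ norm at most $C_\kappa$. Gaussian integration by parts and the Gaussian Poincaré inequality give
$$\pi(|r|^2\varphi_0^2)\le2d\,\pi(\varphi_0^2)+4\pi(|D\varphi|^2)\le(2d+4)\,\pi(|D\varphi|^2).$$
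Since $f_N\ge(2\kappa)^{-1}$, we conclude that
$$\Big|\int(\mathcal K\varphi)f_N\,d\pi\Big|\le C_\kappa\|D\varphi\|_{L^2(f_N\pi)}.$$

Lemma C.1(a) and lower semicontinuity give $F(f\pi)\le C_\kappa$. The measure $S_{2^{-n}}(f\pi)$ has position marginal $g\mu$, second moment at most $C_\kappa$, and free cost at most $C_\kappa2^{2n/3}$. Now apply (B.2). ∎

### B.4 Proof of Theorem 2.7

**(a)** Identity (B.1) holds for every $m\ge2$. Put $g_j=\tau_j^{-1}|DG\phi_j|$. Since $m-3/2\ge3/2$, Lemma C.2 with $i=j$ gives
$$g_j^2\lesssim\tau_j^{-1},\qquad P_tg_j^2\lesssim\tau_j^{1/2}t^{-3/2}.$$
For $t\le\tau_j$, the second bound follows from the first. Lemma C.3 now yields, uniformly in $N$,
$$\sum_{j=0}^N2^{j\sigma}\|\Pi_j\rho\|_1\lesssim\|u\|_{L^2(\nu)}\Big\|\sum_{j=0}^Ng_j\Big\|_{L^2(\nu)}\lesssim1+F(\nu).$$

**(b)** Let $\omega$ be the modulus of continuity of $g$, and let $\rho=g\mu$. For $|x-y|\le\ell\le1$, we have $1-e^{U(x)-U(y)}\le C(1+|x|)\ell$. Hence
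$$\rho(x)-\rho(y)\le\mu(x)\big(\omega(\ell)+C\|g\|_\infty(1+|x|)\ell\big).$$
Bernstein's inequality gives $\omega(2^{-j})\lesssim\sum_i\min\{1,2^{i-j}\}\|\Pi_ig\|_\infty$. Since $0<\sigma<1$, it follows that $\mathcal O_\sigma(\rho)\lesssim\|g\|_{B^\sigma_{\infty,1}}$. Also $1+\rho(|\theta|^2)\lesssim\|g\|_\infty$, so Theorem 2.5 gives the claim.

**(c)** The lower bound follows from (a) and Lemma C.1(b). For the upper bound, it suffices to show $\mathcal O_\sigma(\rho)\lesssim[\rho]_\sigma$.

Let $w_j$ be as in Appendix B.2, and suppose $w_j(x)<\lambda<\rho(x)$. Some $y\in B(x,2^{-j})$ lies outside the convex set $\{\rho>\lambda\}$. By separation, $\rho\le\lambda$ on half of $B(y,2^{-j})$. This is a fraction $2^{-d-1}$ of $B(x,2^{1-j})$. Integrating over $\lambda$ gives
$$\rho(x)-w_j(x)\lesssim2^{jd}\int_{B(x,2^{1-j})}|\rho(x)-\rho(x')|\,dx'.$$
Multiply by $2^{j\sigma}$, sum over $j$ and integrate over $x$. ∎

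### B.5 Proof of Corollary 3.1

Write $\rho_a=g\mu$ with $g=Z^{-1}\big(1+\sum a_j\cos(2^j\theta^{(1)})\big)$. Then $1/2\le Z\le3/2$ and $1/3\le g\le3$.

The law of $\theta^{(1)}$ modulo $2\pi$ under $\mu$ has a density that is bounded above and below. The estimate for $J_1$ therefore follows from (1.4) and Parseval's identity.

For $j\ge1$, we have $\|\Pi_jg\|_\infty=|a_j|/Z$. Parts (b) of Theorems 2.6 and 2.7 give the other two upper bounds.

Since $\Delta e^{-U}\in L^1$, we have $|\hat\mu(\xi)|\lesssim|\xi|^{-2}$. Expanding the products of cosines gives
$$Z\int\cos(2^j\theta^{(1)})\,d\rho_a=\tfrac12a_j+O(4^{-j}).$$
The symbol of $\Pi_j$ equals $1$ on $|\xi|=2^j$, so $|a_j|\lesssim\|\Pi_j\rho_a\|_1+4^{-j}$. Parts (a) of the two theorems give the lower bounds. ∎

### B.6 Proof of Corollary 3.2

Take $a_j=c\,2^{-3j/4}$ with $c>0$ small. By Corollary 3.1, $J_2(\rho_a)$ and $J_3(\rho_a)$ are finite, while $J_1(\rho_a)=\infty$.

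Choose $\nu$ and $\nu'$ with position marginal $\rho_a$ such that $I_2(\nu)$ and $I_3(\nu')$ are finite. Their second moments are finite by Lemma C.1(b). The position of each enlarged process follows (1.1), so the contraction principle gives $I_{e2o}(\nu),I_{e3o}(\nu')\ge J_1(\rho_a)=\infty$.

For the last assertion, take a single nonzero coefficient $a_j=1/2$ and let $j\to\infty$. The three costs are of order $2^{2j}$, $2^{2j/3}$ and $2^{2j/5}$. ∎

### B.7 Proof of Corollary 3.3

Let $f=\cos(k\theta^{(1)})$. By the LDP,
$$\inf_{\rho(f)\ge\varepsilon}J_m(\rho)\le\Lambda_m\le\inf_{\rho(f)>\varepsilon}J_m(\rho).$$

If $\rho(f)\ge\varepsilon$, then $\|\Pi_j\rho\|_1\gtrsim\varepsilon$ for some $j$ with $2^j\asymp k$. Parts (a) of Theorems 2.6 and 2.7 give the lower bounds for $m=2,3$. For $m=1$, identity (C.1) with $\varphi=f$ gives $k^2\varepsilon\le2k\sqrt{F(\rho)}$.

For the upper bounds, take $\rho=g\mu$ with $g\propto1+4\varepsilon f$. For large $k$,
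$$\rho(f)=\frac{2\varepsilon+O(k^{-2})}{1+O(k^{-2})}>\varepsilon.$$
Moreover, $1/3\le g\le3$, $\|\nabla g\|_\infty\lesssim\varepsilon k$ and $\|g\|_{B^h_{\infty,q}}\lesssim1+\varepsilon k^h$. Apply (1.4) and parts (b) of the two theorems. ∎

## C Additional Technical Lemmas

The first lemma combines the standard control representation of the rate function with a Lyapunov bound.

**Lemma C.1.**

(a) For a finite positive measure $\nu$, the quantity $2\sqrt{F(\nu)}$ is the least $A\in[0,\infty]$ such that $|\nu(\mathcal K\varphi)|\le A\|D\varphi\|_{L^2(\nu)}$ for all $\varphi\in C_c^\infty$. If $F(\nu)$ and $\nu(|z|^2)$ are finite, there is a vector field $u$ with $\nu(|u|^2)=4F(\nu)$ such that
$$\nu(\mathcal K\varphi+u\cdot D\varphi)=0\qquad\text{for all }\varphi\in C_b^\infty.\tag{C.1}$$

(b) Under Assumption 2.2, every probability measure $\nu$ satisfies
$$1+I_m(\nu)\asymp1+F(\nu)+\nu(|z|^2).$$

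*Proof.* (a) Optimize over scalar multiples of $\varphi$ in the definition of $F$. The Riesz representation theorem then gives $u$, and (C.1) for $\varphi\in C_c^\infty$. To extend the identity, multiply $\varphi\in C_b^\infty$ by a cutoff at radius $R$ and let $R\to\infty$. Dominated convergence applies because the coefficients of $\mathcal K$ grow linearly.

(b) We may take $c_0=1$. The characterization in (a) also holds for $I_m$, with $\mathcal L$ in place of $\mathcal K$. Thus each of $\sqrt{I_m(\nu)}$ and $\sqrt{F(\nu)}$ is at most the other plus $\frac12\|b\|_{L^2(\nu)}$. It remains to show $\nu(|z|^2)\lesssim1+I_m(\nu)$.

Take a smooth concave $h_n$ with $h_n'=1$ on $(-\infty,n]$ and $h_n=0$ on $[n+1,\infty)$. Then $\varphi=\delta h_n(\Phi)$ belongs to $C_c^\infty$. For a small fixed $\delta>0$,
$$-\mathcal L\varphi-|D\varphi|^2\ge\delta h_n'(\Phi)\big(-\mathcal L\Phi-\delta|D\Phi|^2\big)\ge c\,h_n'(\Phi)|z|^2-C.$$
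Integrate against $\nu$ and apply Fatou's lemma. ∎

The next lemma is the Gaussian estimate that separates order two from the higher orders.

**Lemma C.2.** Let $m\ge2$, let $\phi_j$ be $j$-blocks, and put $\psi_j=G\phi_j$. Then $\psi_j\in C_b^\infty$, and
$$\mathcal K\psi_j=-\phi_j,\qquad\|\psi_j\|_\infty\lesssim\tau_j,\qquad\|D\psi_j\|_\infty\lesssim\tau_j^{1/2}.$$
Moreover, for $0\le i\le j$ and $t>0$,
$$\|P_t(D\psi_i\cdot D\psi_j)\|_\infty\lesssim\sqrt{\tau_i\tau_j}\,\Big\{e^{-t/\tau_j}+\frac{\tau_j}{\tau_i}\Big(\frac{\tau_j}t\Big)^{m-3/2}\Big\}.\tag{C.2}$$

*Proof.* Put $n=m-1$, and define
$$T_sz=\sum_{l=0}^n\frac{s^l}{l!}x_l,\qquad v_s=\frac{s^{2m-1}}{(2m-1)(n!)^2}.$$
Then $P_s\phi_j(z)=(e^{v_s\Delta}\phi_j)(T_sz)$. Consequently,
$$D\psi_j(z)=\int_0^\infty h^j_s(T_sz)\,ds,\qquad h^j_s=\frac{s^n}{n!}\nabla e^{v_s\Delta}\phi_j.$$
By (A.1), $\|P_s\phi_j\|_\infty\lesssim e^{-s/\tau_j}$ and $\|h^j_s\|_\infty\lesssim\tau_j^{-1/2}e^{-s/\tau_j}$, and all higher derivatives are integrable in $s$ as well. This proves the first assertions, and also (C.2) for $t\le\tau_j$.

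Let $t>\tau_j$, start $Z$ at any $z$, and set
$$Y_s=T_sZ_t=T_{s+t}z+\frac{\sqrt2}{n!}\int_0^t(t-w+s)^n\,dW_w.$$
Given $Y_s$, the vector $Y_{s'}$ is Gaussian with covariance $2\mathsf v\,\mathrm{Id}$, where
$$\mathsf v=\frac{t^{2m-1}}{(n!)^2}\min_{\beta\in\mathbb R}\int_0^1\big((w+s'/t)^n-\beta(w+s/t)^n\big)^2dw.$$

The two leading coefficients of the polynomial being squared are $1-\beta$ and $n(s'-\beta s)/t$. Also,
$$|s'-s|\le(t+s)\big(|1-\beta|+|s'-\beta s|/t\big).$$
Since all norms on polynomials of degree at most $n$ are equivalent,
$$\mathsf v\gtrsim t^{2m-1}\frac{(s-s')^2}{(t+s)^2}\gtrsim t^{2m-1}\min\Big\{1,\frac{(s-s')^2}{(t+s')^2}\Big\}.$$
The second inequality uses $t+s\le t+s'+|s-s'|$.

Put $A=(t/\tau_j)^{2m-1}$. Condition on $Y_s$ and apply (A.1) to the components of $h^j_{s'}$. This gives
$$\big|\mathbb E[h^i_s(Y_s)\cdot h^j_{s'}(Y_{s'})]\big|\lesssim\frac{e^{-s/\tau_i-s'/\tau_j}}{\sqrt{\tau_i\tau_j}}\Big(e^{-cA}+e^{-cA(s-s')^2/(t+s')^2}\Big).$$

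Now integrate over $s,s'>0$. The first term contributes $\sqrt{\tau_i\tau_j}\,e^{-cA}\lesssim\sqrt{\tau_i\tau_j}\,e^{-t/\tau_j}$. In the second term, discard $e^{-s/\tau_i}$ and integrate over $s$ first. Its contribution is at most
$$\frac{C}{\sqrt{\tau_i\tau_jA}}\int_0^\infty(t+s')e^{-s'/\tau_j}ds'\lesssim\frac{t\,\tau_j}{\sqrt{\tau_i\tau_jA}},$$
which is the second term of (C.2). ∎

The following is an analogue of the Fefferman–Phong inequality [Fef83], with $F$ in place of a Dirichlet form.

**Lemma C.3.** Fix $q\in(0,1)$ and put $t_j=q^j$. Let $g_0,\dots,g_N\ge0$ be Borel functions such that
$$g_j^2\le t_j^{-1},\qquad P_tg_j^2\le t_j^{1/2}t^{-3/2}\quad\text{for all }t>0.\tag{C.3}$$
Then every probability measure $\nu$ with a finite second moment satisfies
$$\nu\Big(\Big(\sum_jg_j\Big)^2\Big)\le C_q\big(1+F(\nu)\big),$$
with $C_q$ independent of $N$.

*Proof.* Call a Borel function $V\ge0$ *admissible* if $P_t\mathbf 1_{\{V>\lambda\}}\le(\lambda t)^{-3/2}$ everywhere, for all $\lambda,t>0$.

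*Step 1: under (C.3), $C_q^{-1}(\sum g_j)^2$ is admissible and at most $t_N^{-1}$, for a suitable $C_q$.* The uniform bound is a geometric sum. Fix $\lambda>0$. The terms with $t_j\ge1/\lambda$ sum to at most $C\sqrt\lambda$. By Minkowski's inequality, the sum of the other terms has $L^2(P_t(z,\cdot))$ norm at most
$$t^{-3/4}\sum_{t_j<1/\lambda}t_j^{1/4}\le C\lambda^{-1/4}t^{-3/4}.$$
By Chebyshev's inequality, it exceeds $C\sqrt\lambda$ with probability at most $(\lambda t)^{-3/2}$.

*Step 2: a gradient bound and an identity.* Assume $F(\nu)<\infty$. The vector $Z_t$ is a nondegenerate Gaussian. After division of its $i$-th component by $t^{m-1/2-i}$, its covariance does not depend on $t$. Shifting $x_{m-1}$ by $e$ shifts the mean of that component by $t^{m-1-i}e/(m-1-i)!$ before the division.

Differentiating the density therefore gives $DP_tf(z)=t^{-1/2}\,\mathbb E_z[f(Z_t)\mathsf N]$ for bounded Borel $f$. Here $\mathsf N$ is a centered Gaussian vector whose law does not depend on $t$ or $z$. By Hölder's inequality,
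$$|DP_t\mathbf 1_A|\lesssim t^{-1/2}(P_t\mathbf 1_A)^{7/8}.\tag{C.4}$$

Put $Rf=\int_0^1DP_sf\,ds$. For $f\in C_b^\infty$, identity (C.1) with $\varphi=\int_0^1P_sf\,ds$ reads
$$\nu(f)=\nu(P_1f)+\nu(u\cdot Rf).\tag{C.5}$$
By the gradient formula, each term is continuous under bounded pointwise convergence of $f$. So (C.5) holds for all bounded Borel $f$.

*Step 3: a self-improving bound.* Let $M_n$ be the supremum of $\nu(V)$ over admissible $V\le2^n$. It is finite. For such a $V$, set
$$A_j=\{V>2^j\},\qquad\tilde V=\sum_{j=0}^n2^j\mathbf 1_{A_j},\qquad\tilde g_j=2^j|R\mathbf 1_{A_j}|.$$
Then $V\le1+\tilde V$, and $P_1\tilde V\le\sum_j2^{-j/2}\le4$.

Admissibility gives $\|P_s\mathbf 1_{A_j}\|_\infty\le\min\{1,(2^js)^{-3/2}\}$. By (C.4) and Minkowski's inequality, for every $t\ge0$,
$$(P_t\tilde g_j^2)^{1/2}\lesssim2^j\int_0^1s^{-1/2}\,\|P_s\mathbf 1_{A_j}\|_\infty^{3/8}\,\|P_{t+s}\mathbf 1_{A_j}\|_\infty^{1/2}\,ds\lesssim2^{j/2}\min\{1,(2^jt)^{-3/4}\}.$$
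The last step uses $\int_0^\infty s^{-1/2}\min\{1,(2^js)^{-9/16}\}\,ds=C2^{-j/2}$.

Up to a constant factor, the $\tilde g_j$ thus satisfy (C.3) with $t_j=2^{-j}$. Step 1 shows that $C^{-1}(\sum\tilde g_j)^2$ is admissible and at most $2^n$. Hence $\nu(|R\tilde V|^2)\le CM_n$.

Apply (C.5) to $\tilde V$ and take the supremum over $V$. We obtain
$$M_n\le5+C\sqrt{F(\nu)M_n},$$
so $M_n\lesssim1+F(\nu)$ uniformly in $n$. Together with Step 1, this proves the lemma. ∎

At order two, (C.2) decays too slowly for Lemma C.3. We use instead the almost orthogonality of different frequencies, followed by a form of Khas'minskii's argument [Kha59].

**Lemma C.4.** Let $m=2$ and $\Psi=\sum_{j=0}^Na_j2^{j/2}G\phi_j$, where the $\phi_j$ are $j$-blocks. Every probability measure $\nu$ with a finite second moment satisfies
$$\nu(|D\Psi|^2)\lesssim\big(1+F(\nu)\big)\sum_ja_j^2.$$

*Proof.* Assume that $\sum a_j^2=1$ and $F(\nu)<\infty$, and put $V=|D\Psi|^2\in C_b^\infty$. Here $2^{j/2}=\tau_j^{-3/4}$. Integrating (C.2) gives, for $i\le j$,
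$$2^{(i+j)/2}\int_0^1\|P_t(D\psi_i\cdot D\psi_j)\|_\infty\,dt\lesssim\tau_i^{-1/4}\tau_j^{3/4}+(\tau_j/\tau_i)^{5/4}\lesssim2^{-(j-i)/6}.$$
Therefore
$$\int_0^1P_tV\,dt\lesssim\sum_{i,j}|a_ia_j|\,2^{-|i-j|/6}\lesssim1.$$

By the semigroup property, $w=\int_0^\infty e^{-t}P_tV\,dt$ satisfies $0\le w\le C$. It belongs to $C_b^\infty$, and $\mathcal Kw=w-V$. For $\varphi=\log(1+w)$, identity (C.1) gives
$$\nu\Big(\frac{V-w}{1+w}\Big)=-\nu(\mathcal K\varphi+|D\varphi|^2)=\nu\big(u\cdot D\varphi-|D\varphi|^2\big)\le\tfrac14\nu(|u|^2)=F(\nu).$$
Hence $\nu(V)\le(1+C)(1+F(\nu))$. ∎
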